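# Shortest exponential sums for the sinc function and the rank of fast sinc transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast sinc transforms replace $\operatorname{sinc}(N\pi x)$, $x\in[-1,1]$, by an exponential sum with uniform error at most $\varepsilon$. We ask how many terms such a sum must have. For $N\to\infty$ and $\varepsilon=O(N^{-1/2})$, we show that the minimal number is
$$
N-(1+o(1))\,\frac{N^2\varepsilon^2}{1+N\varepsilon^2}+\frac1{\pi^2}\log N\,\log\frac1{\varepsilon\sqrt N}+O\Big(\log\frac1\varepsilon\,\log\log\frac1\varepsilon\Big).
$$
The upper bound is attained with positive coefficients and real frequencies, and for $\varepsilon\le 1/N$ by an explicit quadrature rule. The lower bound holds for every separable approximation of the sinc kernel. In particular, the best error with $N$ terms is asymptotic to $\log N/(\sqrt2\,\pi N)$.

*Key words*: exponential sums, fast sinc transform, NNFFT, quadrature for bandlimited functions, approximate rank, Welch bound.

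AMS *Subject Classifications*: 41A30, 41A46, 65D32, 65T50.

## 1 Introduction

Let $N\in\mathbb N$ and $\operatorname{sinc}t:=(\sin t)/t$. For arbitrary nodes $a_k,b_\ell\in[-\frac12,\frac12]$, the *discrete sinc transform* maps finitely many coefficients $c_k\in\mathbb C$ to the values
$$
h(b_\ell)=\sum_k c_k\operatorname{sinc}\big(N\pi(b_\ell-a_k)\big).\tag{1.1}
$$
It can be evaluated by two fast Fourier transforms with nonequispaced nodes and frequencies (NNFFT), once an *exponential sum* with
$$
\Big|\operatorname{sinc}(N\pi x)-\sum_{j=1}^n w_j\,\mathrm e^{-2\pi\mathrm it_jx}\Big|\le\varepsilon,\qquad x\in[-1,1],\tag{1.2}
$$
is available. Greengard, Lee and Inati [6] obtain this sum from Gauss–Legendre quadrature. Kircheis, Potts and Tasche [9] prove its existence for sufficiently large $n\ge4N$ and use Clenshaw–Curtis quadrature with about $4N$ points.

In this paper we ask for the smallest $n$. By $n(N,\varepsilon)$ we denote the least $n$ for which (1.2) holds with $w_j>0$ and $t_j\in(-\frac N2,\frac N2)$. By $r(N,\varepsilon)$ we denote the least $r$ for which there are complex-valued functions $f_j,g_j$ with
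$$
\Big|\operatorname{sinc}\big(N\pi(b-a)\big)-\sum_{j=1}^r f_j(b)\,g_j(a)\Big|\le\varepsilon,\qquad a,b\in[-\tfrac12,\tfrac12].\tag{1.3}
$$
Every sum (1.2), even with complex $w_j$ and $t_j$, yields an approximation (1.3). Hence $r(N,\varepsilon)\le n(N,\varepsilon)$. Put
$$
L:=\log\frac1\varepsilon,\qquad D:=\frac{N^2\varepsilon^2}{1+N\varepsilon^2},\qquad Q:=\frac1{\pi^2}\log N\,\log\frac1{\varepsilon\sqrt N}.
$$
Our main result, Theorem 5.1, says that for $N\to\infty$ and $\varepsilon=O(N^{-1/2})$, both $n(N,\varepsilon)$ and $r(N,\varepsilon)$ equal
$$
N-(1+o(1))\,D+Q+O(L\log L).\tag{1.4}
$$
The term $Q$ is the price of the two ends of the frequency interval. The term $D$ counts the exponentials that can be saved by spreading the error evenly over $[-1,1]$. For very small $\varepsilon$, the term $Q$ dominates the remainder only as long as $L=N^{o(1)}$. The range $\varepsilon\sqrt N\to\infty$ is not treated.

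Problem (1.2) is the quadrature problem for bandlimited functions. Efficient rules come from prolate spheroidal wave functions [17, 13, 5], from eigenvectors of Toeplitz matrices [3], and from conformal maps [7]. The first two approaches already point to $N+O(L\log N)$ nodes at high accuracy, and we do not claim this order as new.

The standard lower bound uses the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of the kernel $N\operatorname{sinc}(N\pi(b-a))$ on $L_2[-\frac12,\frac12]$, since (1.3) forces $\lambda_{r+1}\le N\varepsilon$. By Landau and Widom [10], the number of eigenvalues above a fixed $\delta\in(0,1)$ is $N+\pi^{-2}\log N\log\frac{1-\delta}{\delta}+o(\log N)$; see [4, 2] for varying thresholds. Formula (1.4) shows that this bound misses the true second term. For $\varepsilon=\frac1{2N}$ it gives $N+o(\log N)$, whereas $N+(\frac1{2\pi^2}+o(1))\log^2N$ terms are necessary and sufficient.

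The paper is organized as follows. In Section 2 we construct an explicit sum with $N+Q+O(L\log L)$ terms for $\varepsilon\le1/N$. In Section 3 we bound $r(N,\varepsilon)$ from below. In Section 4 we remove $(1-o(1))D$ terms, using the recent construction of flat Littlewood polynomials [12]. This step is an existence proof and gives no rate for the $o(1)$. Section 5 contains the main theorem, and Section 6 applies it to the transform (1.1).

Throughout, $e(t):=\mathrm e^{2\pi\mathrm it}$, and $C$ denotes positive absolute constants that may change from line to line.

## 2 Approximation of the sinc function by a transformed trapezoidal rule

We first construct an infinite exponential sum and then shorten it in Algorithm 2.2. The rule is nearly equispaced in the middle of the interval and resembles the tanh rule [14] at its ends. On a logarithmic scale, the density of the additional nodes decreases linearly towards the ends. Such tapering is known from rational approximation, see [15].

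Let $\Lambda\ge8$ and $\omega(s):=\max\{\Lambda-|s|,0\}$. In the strip $|\operatorname{Im}u|<\pi$ we define the analytic functions
$$
\zeta(u):=\frac N2\tanh\frac u2,\qquad
\psi(u):=\frac u2+\frac1{4\pi^2}\int_{\mathbb R}\omega(s)\tanh\frac{u-s}2\,\mathrm ds,\qquad \Phi:=\zeta+\psi .
$$
Since
$$
\operatorname{Im}\tanh\frac{s+\mathrm i\theta}2=\frac{\sin\theta}{\cosh s+\cos\theta}=:P_\theta(s),
$$
the imaginary parts of $\zeta$ and $\psi$ have the sign of $\operatorname{Im}u$. On the real line, $\Phi$ is an odd bijection with $\Phi'>0$. For $j\in\mathbb Z$ we set
$$
u_j:=\Phi^{-1}(j),\qquad t_j:=\zeta(u_j),\qquad w_j:=\frac{\zeta'(u_j)}{N\,\Phi'(u_j)}>0.\tag{2.1}
$$

**Lemma 2.1.** *For all $x\in[-1,1]$,*
$$
\Big|\operatorname{sinc}(N\pi x)-\sum_{j\in\mathbb Z}w_j\,e(-t_jx)\Big|\le\frac16\,\Lambda^3\mathrm e^{-\Lambda}.
$$

*Proof.* Let $f(u):=e(-x\zeta(u))\,\zeta'(u)/N$, so that $\int_{\mathbb R}f=\operatorname{sinc}(N\pi x)$. Let $\theta:=\pi(1-1/\Lambda)$. The poles of $\pi\cot\pi\Phi$ in the strip are exactly the $u_j$, with residues $1/\Phi'(u_j)$.

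We integrate $f\cot\pi\Phi$ around the rectangles $|\operatorname{Re}u|\le R$, $|\operatorname{Im}u|\le\theta$ with $\Phi(R)\in\mathbb Z+\frac12$. As $R\to\infty$, we have $\Phi(\pm R+\mathrm is)-\Phi(\pm R)\to\mathrm is/2$ uniformly for $|s|\le\theta$. So the cotangent stays bounded on the vertical sides, while $f$ tends to zero there. On the horizontal sides we use
$$
\mp\frac1{2\mathrm i}\cot\pi\Phi=\frac12+\frac{e(\pm\Phi)}{1-e(\pm\Phi)}.
$$
The residue theorem gives
$$
\sum_{j\in\mathbb Z}w_j\,e(-t_jx)-\operatorname{sinc}(N\pi x)=\sum_\pm\int_{\mathbb R\pm\mathrm i\theta}f(u)\,\frac{e(\pm\Phi(u))}{1-e(\pm\Phi(u))}\,\mathrm du.\tag{2.2}
$$

Let $u=v+\mathrm i\theta$. We have $\int_{\mathbb R}P_\theta=2\theta$. From $P_\theta(s)\le1/\sinh|s|$ we get $\int_{\mathbb R}|s|P_\theta(s)\,\mathrm ds\le\pi^2/2$. Since $\omega(v-s)\ge\omega(v)-|s|$ and $\omega\le\Lambda$, it follows that
$$
2\pi\operatorname{Im}\psi(u)\ge\pi\theta+\frac\theta\pi\,\omega(v)-\frac\pi4\ge\omega(v)+3 .
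$$
As $\operatorname{Im}\zeta(u)>0$ and $|x|\le1$, this yields
$$
|e(-x\zeta(u))\,e(\Phi(u))|\le\mathrm e^{-\omega(v)-3},\qquad |e(\Phi(u))|\le\mathrm e^{-3}.
$$
Further, $\cosh v+\cos\theta\ge(1+\cos\theta)\cosh v\ge\Lambda^{-2}\mathrm e^{|v|}$, so that
$$
\frac{|\zeta'(u)|}N=\frac1{2(\cosh v+\cos\theta)}\le\frac{\Lambda^2}2\,\mathrm e^{-|v|}.
$$
The lower line is treated in the same way. Hence (2.2) is bounded in modulus by
$$
\frac{\Lambda^2}{\mathrm e^3-1}\int_{\mathbb R}\mathrm e^{-|v|-\omega(v)}\,\mathrm dv=\frac{2\Lambda^2(\Lambda+1)}{\mathrm e^3-1}\,\mathrm e^{-\Lambda}\le\frac16\,\Lambda^3\mathrm e^{-\Lambda}.\qquad\blacksquare
$$

**Algorithm 2.2 (Frequencies and coefficients).**

*Input*: $N\ge2$ and $\Lambda\ge\max\{8,\log N\}$.

1. For all integers $j$ with $|j|\le\Phi(\log N)$, compute $t_j$ and $w_j$ by (2.1).
2. Compute the Gaussian rule with $\lceil\Lambda\rceil$ nodes for the positive measure $\sum_{j>\Phi(\log N)}w_j\delta_{t_j}$.
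3. Append this rule and its reflection at the origin to the rule of step 1.

*Output*: frequencies in $(-\frac N2,\frac N2)$ and positive coefficients.

**Theorem 2.3.** *The exponential sum of Algorithm 2.2 has uniform error at most $\Lambda^3\mathrm e^{-\Lambda}$ on $[-1,1]$, and its number of terms is at most*
$$
N+\frac1{\pi^2}\log N\,\Big(\Lambda-\frac12\log N\Big)+3\Lambda+3.
$$
*In particular, for all sufficiently large $N$ and all $0<\varepsilon\le1/N$,*
$$
n(N,\varepsilon)\le N+Q+CL\log L.\tag{2.3}
$$

*Proof.* Put $U:=\log N$ and $q:=\lceil\Lambda\rceil$. For $u_j>U$ we have $\frac N2-t_j=N/(1+\mathrm e^{u_j})<1$. On an interval of length 1, the function $t\mapsto e(-tx)$ differs from its Taylor polynomial of degree $2q-1$ at the midpoint by at most
$$
\frac{\pi^{2q}}{(2q)!}\le\Big(\frac{\pi\mathrm e}{2q}\Big)^{2q}\le\mathrm e^{-\Lambda}.
$$
The Gaussian rules are exact for these polynomials. By Lemma 2.1 with $x=0$, we have $\sum_jw_j\le2$. So steps 2 and 3 add an error of at most $4\mathrm e^{-\Lambda}$, which proves the error bound.

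Since $\omega(U-s)\ge\omega(U+s)$ for $s\ge0$, and $U\le\Lambda$, we obtain
$$
\int_{\mathbb R}\omega(s)\tanh\frac{U-s}2\,\mathrm ds=\int_0^\infty\big(\omega(U-s)-\omega(U+s)\big)\tanh\frac s2\,\mathrm ds\le\int_{-U}^U\omega=2\Lambda U-U^2 .
$$
Thus step 1 produces at most $2\Phi(U)+1\le N+U+\pi^{-2}U(\Lambda-\frac U2)+1$ terms, and the other steps add $2q$. For (2.3), choose $\Lambda=L+4\log L$. $\blacksquare$

## 3 Lower bounds for the rank

Now we bound $r(N,\varepsilon)$ from below. After two lemmas, the main result of this section is Theorem 3.3. By a change of variables, (1.3) says that the kernel
$$
K(y,y'):=\operatorname{sinc}\big(\pi(y-y')\big),\qquad y,y'\in[0,N],
$$
is within $\varepsilon$ of a kernel $\tilde K$ of rank at most $r$. On the integers, $K$ is the identity matrix. This gives the classical bound of Welch [16], see also [1].

**Lemma 3.1.** *For $0<\varepsilon<1$ we have $r(N,\varepsilon)\ge N-D-4N\varepsilon$.*

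*Proof.* The matrix $\mathbf A=(\tilde K(k,l))_{k,l=1}^N$ satisfies $|\operatorname{tr}\mathbf A|\ge N(1-\varepsilon)$ and $\|\mathbf A\|_F^2\le N(1+\varepsilon)^2(1+N\varepsilon^2)$. From $|\operatorname{tr}\mathbf A|^2\le r\|\mathbf A\|_F^2$ we get $r\ge(1-4\varepsilon)N/(1+N\varepsilon^2)=(1-4\varepsilon)(N-D)$. $\blacksquare$

To pass beyond $N$, we add half-integer points, that is, points of $\mathbb Z+\frac12$, which cluster at $0$ and $N$. They are controlled by Blaschke products in the manner of Newman [11]. Let $E:=(-\infty,0]\cup[N,\infty)$.

**Lemma 3.2.** *Let $N\ge100$ and $0<\varepsilon\le N^{-1/2}$. Then there are $d\ge0$ half-integers $y_1<\dots<y_d$ in $(0,N)$, with $Q-CL\log L\le d\le L^2$, such that every function $R(z)=\sum_{i=1}^dc_i/(z-y_i)$ satisfies*
$$
\sum_{i=1}^d|c_i|^2\le\frac C{\varepsilon L^6}\sum_{k\in E\cap\mathbb Z}|R(k)|^2.\tag{3.1}
$$

*Proof.* Note that $L\ge\frac12\log N>2$. Put $Y:=2L^6$. If $N\le4Y$, then $Q\le CL\log L$ and we take $d=0$. So let $N>4Y$.

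*Choice of the points.* The function $u(z):=\log\frac z{N-z}$ maps $\mathbb C\setminus E$ onto the strip $|\operatorname{Im}u|<\pi$. Set
$$
\lambda:=L-\log N-12\log L,\qquad\rho(s):=\frac{\max\{\lambda+|s|,0\}}{2\pi^2},\qquad U:=u(N-Y).
$$
We call $\int_{u(y)}^{u(y')}\rho$ the *mass* of the interval $[y,y']$. On $[-U,U]$ we have $\rho\le L/(2\pi^2)$, and $U=\log N-O(\log L)$. So the mass $m$ of $[Y,N-Y]$ satisfies
$$
L^2\ge m\ge\frac1{\pi^2}\,U\Big(\lambda+\frac U2\Big)\ge Q-CL\log L .
$$
Start with $y_0:=Y$. As long as possible, let $y_j$ be the smallest half-integer in $(y_{j-1},N-Y]$ for which $[y_{j-1},y_j]$ has mass at least 1.

On $[Y,N-Y]$ we have $u'\le L^{-6}$, so a subinterval of length at most 1 has mass at most $L^{-5}$. Therefore $d\le m\le(d+1)(1+L^{-5})$, which gives $m-2\le d\le L^2$.

Write $s_j:=u(y_j)$. By the minimality of $y_j$, the function $\rho\circ u$ is positive somewhere in $[y_j-1,y_j]\cap[Y,N-Y]$. Hence $\lambda+|s_j|\ge-1$, and so
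$$
2\pi^2\rho(s_j)\le\lambda+|s_j|+1,\qquad j=1,\dots,d.\tag{3.2}
$$

*Blaschke products.* For $1\le i\le d$ let
$$
B_i(z):=\prod_{1\le j\le d,\ j\ne i}\tanh\frac{u(z)-s_j}4 .
$$
This function is analytic and bounded by 1 in $\mathbb C\setminus E$, and it vanishes at $y_j$ for $j\ne i$. The function $G(s):=\log\coth(|s|/4)$ decreases in $|s|$ and has integral $\pi^2$ over $\mathbb R$. For $j>i$ the mass condition gives
$$
G(s_j-s_i)\le\int_{s_{j-1}}^{s_j}G(s-s_i)\rho(s)\,\mathrm ds .
$$
For $j<i$ the same holds with the interval $[s_j,s_{j+1}]$. Since $\rho$ has Lipschitz constant $1/(2\pi^2)$, summation yields
$$
-\log|B_i(y_i)|\le\int_{\mathbb R}G(s)\rho(s_i+s)\,\mathrm ds\le\pi^2\rho(s_i)+C .
$$
By (3.2) we conclude that
$$
|B_i(y_i)|^{-2}\le C\,\mathrm e^{\lambda+|s_i|}.\tag{3.3}
$$

*Recovery of the coefficients.* Suppose that $y_i\le N/2$; otherwise we reflect at $N/2$. Let $g(z):=4y_i/(\sqrt z+\sqrt{y_i})^2$ with the principal root. Then $g(y_i)=1$ and $|g(z)|\le4y_i/(|z|+y_i)$.

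In $\mathbb C\setminus E$, the function $RB_ig$ has no pole except $y_i$, where its residue is $c_iB_i(y_i)$. It is bounded near $E$ and is $O(|z|^{-2})$ at infinity. We deform a small circle around $y_i$ onto both sides of $E$ and apply the Cauchy–Schwarz inequality:
$$
|c_iB_i(y_i)|\le\frac1\pi\int_E|R(t)|\,\frac{4y_i}{|t|+y_i}\,\mathrm dt\le\frac{\sqrt{32y_i}}\pi\,\|R\|_{L_2(E)} .
$$
Since $y_i\le N\mathrm e^{-|s_i|}$, the dependence on $i$ cancels against (3.3):
$$
|c_i|^2\le CN\mathrm e^\lambda\,\|R\|_{L_2(E)}^2=\frac C{\varepsilon L^{12}}\,\|R\|_{L_2(E)}^2.\tag{3.4}
$$

*Discretization.* Write $R=p/q$ with $q(z)=\prod_j(z-y_j)$ and $\deg p<d$. Divide $E$ into intervals $J$ of length $2d^2$ with integer endpoints. On each $J$, the modulus of $q$ varies by a factor of at most $(1+2d^2/Y)^d\le\mathrm e$.

Markov's inequality gives $\max_J|p'|\le\max_J|p|$, and hence $\max_J|p|\le2\max_{J\cap\mathbb Z}|p|$. Consequently,
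$$
\|R\|_{L_2(E)}^2\le Cd^2\sum_{k\in E\cap\mathbb Z}|R(k)|^2 .
$$
Summing (3.4) over $i$ and using $d^3\le L^6$, we obtain (3.1). $\blacksquare$

In the next proof we split the kernel into its samples at the integers and a remainder of Cauchy type. A related splitting is used for spectral norm approximation in [8].

**Theorem 3.3.** *For $N\ge100$ and $0<\varepsilon\le N^{-1/2}$,*
$$
r(N,\varepsilon)\ge N+Q-(N\varepsilon+C)^2-CL\log L .
$$

*Proof.* Let $\mathbf K$ and $\tilde{\mathbf K}$ be the matrices of $K$ and $\tilde K$ at the points $1,\dots,N-1,y_1,\dots,y_d$, with $y_i$ from Lemma 3.2. The sampling theorem gives $K(y,y')=\sum_{k\in\mathbb Z}K(k,y)K(k,y')$. Therefore
$$
\mathbf K=\begin{pmatrix}\mathbf I&\mathbf P\\\mathbf P^{\mathsf T}&\mathbf P^{\mathsf T}\mathbf P+\mathbf S\end{pmatrix},\qquad
P_{ki}=K(k,y_i),\qquad S_{ij}=\sum_{k\in E\cap\mathbb Z}K(k,y_i)K(k,y_j).
$$
Here $K(k,y_i)=(-1)^k\sin(\pi y_i)/(\pi(y_i-k))$ with $\sin(\pi y_i)=\pm1$. So (3.1) shows that $\mathbf S$ is positive definite with $\|\mathbf S^{-1}\|_2\le C/(\varepsilon L^6)$. The matrix
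$$
\mathbf T:=\begin{pmatrix}\mathbf I&-\mathbf P\mathbf S^{-1/2}\\\mathbf 0&\mathbf S^{-1/2}\end{pmatrix}
$$
satisfies $\mathbf T^{\mathsf T}\mathbf K\mathbf T=\mathbf I$.

Denote the columns of $\mathbf T$ by $\mathbf t_i$. The first $N-1$ of them have $\ell_1$-norm 1. Every column of $\mathbf P$ has $\ell_1$-norm at most $C\log N\le CL$. So each of the last $d$ columns satisfies
$$
\|\mathbf t_i\|_1^2\le CL^2d\,\|\mathbf S^{-1}\|_2\le\frac C{\varepsilon L^2}.
$$
Write $\mathbf T^{\mathsf T}\tilde{\mathbf K}\mathbf T=\mathbf I+\mathbf F$. Then $|F_{ij}|\le\varepsilon\|\mathbf t_i\|_1\|\mathbf t_j\|_1$, and thus
$$
\|\mathbf F\|_F\le\varepsilon\sum_i\|\mathbf t_i\|_1^2\le N\varepsilon+C .
$$
The null space of $\mathbf I+\mathbf F$ has dimension at least $N-1+d-r$. On this space $\mathbf F$ acts as $-\mathbf I$, so its dimension is at most $\|\mathbf F\|_F^2$. The lower bound for $d$ in Lemma 3.2 now gives the assertion. $\blacksquare$

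## 4 Removal of terms from an exponential sum

For $\varepsilon\gg1/N$ the lower bounds leave room to omit $D$ terms. To use this room we need sequences of zeros and ones with prescribed density whose Fourier sums are as small as Parseval's identity permits.

For density $\frac12$, the existence of such sequences is the theorem of [12]. Lemma 4.1 extends it to every density. The method is that of [12], started from a biased recursion, and we carry it out in full. Let $\mathbb T:=\mathbb R/\mathbb Z$. We use the following three tools.

**(F1)** Let $g$ be smooth with $0\le g\le1$ and compact support in $(-\sigma,\sigma)$, and let $\beta\ne0$ be fixed. Put $J_\beta(w):=\int g(s)\,e(T\beta s^2/2-ws)\,\mathrm ds$. As $T\to\infty$, we have $|J_\beta(w)|\le(1+o(1))(T|\beta|)^{-1/2}$ uniformly for $w\in\mathbb R$ [12, Section 4]. Moreover, for every $l$, we have $J_\beta(w)=O(|w|^{-l})$ uniformly for $|w|\ge T|\beta|\sigma$. This follows by repeated integration by parts, since on the support of $g$ the derivative of the phase has modulus at least a fixed multiple of $|w|$.

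**(F2)** [12, Section 3, "Signed interval packing"] Let $\alpha_1,\dots,\alpha_l\in\mathbb Z^m\setminus\{0\}$, $l\ge2$, be pairwise nonparallel, and let $\ell_i>0$ with $2\sum_i\ell_i<1$. Then there are $H\in\mathbb N$ and $\theta_1,\dots,\theta_H\in\mathbb T^m$ such that the $2lH$ closed arcs in $\mathbb T$ with centers $\pm\alpha_i\cdot\theta_\nu$ and lengths $\ell_i/H$ are pairwise disjoint.

**(F3)** [12, Section 2, "Rounding with a small defect", rescaled to $[0,1]$] Let $X_0,\dots,X_{M-1}\in[0,1]$ and $\mu:=\sum_k\min\{X_k,1-X_k\}$. Then there are $\chi_k\in\{0,1\}$ with
$$
\max_x\Big|\sum_k(\chi_k-X_k)\,e(kx)\Big|\le C\Big(1+\sqrt{\mu\log(80M/\mu)}\Big),
$$
where the root is read as zero for $\mu=0$.

**Lemma 4.1.** *Let $0<\gamma<1$ be fixed. For each $M$ there are $\chi_0,\dots,\chi_{M-1}\in\{0,1\}$ such that, as $M\to\infty$,*
$$
\max_{x\in\mathbb R}\Big|\sum_{k=0}^{M-1}(\chi_k-\gamma)\,e(kx)\Big|\le(1+o(1))\sqrt{\gamma(1-\gamma)M}.
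$$

*Proof.* Put $\kappa:=\gamma(1-\gamma)$ and fix $0<\delta<\kappa$.

*An almost two-valued polynomial.* Define trigonometric polynomials on $\mathbb T^j$ by
$$
p_0:=\gamma,\qquad p_j:=p_{j-1}+p_{j-1}(1-p_{j-1})\cos2\pi y_j .
$$
They have values in $[0,1]$ and mean $\gamma$. The numbers $V_j:=\int p_j(1-p_j)$ satisfy $V_j\le V_{j-1}-\frac12V_{j-1}^2$, so they tend to zero. Fix $m$ with $V_m<\delta$ and write
$$
p_m(y)=\gamma+\sum_{a\in A}c_a\,e(a\cdot y),\qquad c_a\ne0,\qquad\kappa-\delta\le\sum_{a\in A}|c_a|^2\le\kappa .
$$
By the recursion, the last nonzero coordinate of each $a\in A$ is $\pm1$. Hence $A=\{\pm a_1,\dots,\pm a_q\}$ with pairwise nonparallel $a_j$.

*Spreading of the coefficients.* Choose $v_0\in\mathbb R^m$ with $a\cdot v_0\ne0$ for all $a\in A$. For each $j$ choose $b_j^0\perp a_j$ with $a_i\cdot b_j^0\ne0$ for $i\ne j$. Set $b_j:=b_j^0+\tau\mu_ja_j$ and $\Delta_a:=\prod_j|a\cdot b_j|$. As $\tau\downarrow0$,
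$$
\frac{\Delta_{a_i}}\tau\longrightarrow\mu_i\|a_i\|_2^2\prod_{j\ne i}|a_i\cdot b_j^0| .
$$
We choose $\mu_i>0$ so that this limit is $|c_{a_i}|^2/|a_i\cdot v_0|$. Then we fix $\tau>0$ with
$$
\frac1{1+\delta}\le\frac{\Delta_a\,|a\cdot v_0|}{\tau\,|c_a|^2}\le1+\delta,\qquad a\in A.\tag{4.1}
$$
Take $g$ as in (F1) with $\sigma=\frac12$ and $\|g\|_2^{2q}\ge1-\delta$. For $z\in[-\frac12,\frac12]^q$ let
$$
F_T(y,z):=\gamma+(1-\delta)\,g(z_1)\cdots g(z_q)\,\Big(p_m\Big(y+\frac T2\sum_jb_jz_j^2\Big)-\gamma\Big).
$$
This is a smooth function on $\mathbb T^{m+q}$ with values in $[\delta\gamma,1-\delta(1-\gamma)]$. Apart from the mean, its Fourier coefficients are
$$
f_\alpha=(1-\delta)\,c_a\prod_jJ_{a\cdot b_j}(w_j),\qquad\alpha=(a,w)\in A\times\mathbb Z^q .
$$
Let $\Gamma$ consist of those $\alpha$ with $|w_j|\le T|a\cdot b_j|/2$ for all $j$. For each $a$ there are $(1+o(1))T^q\Delta_a$ of them. By (F1), the sum of $|J_{a\cdot b_j}(w_j)|$ over all $w_j$ is $O(\sqrt T)$, and its part outside this range is smaller than any power of $1/T$. Hence $\sum_{\alpha\notin\Gamma}|f_\alpha|\to0$ as $T\to\infty$.

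Put $v:=(v_0,0)/((1+\delta)^2\kappa\tau T^q)$ and $\beta_\alpha:=\alpha\cdot v\ne0$. For large $T$, the real polynomial $F(\xi):=\gamma+\sum_{\alpha\in\Gamma}f_\alpha e(\alpha\cdot\xi)$ has values in $[0,1]$. By Parseval's identity, (F1) and (4.1), it also satisfies
$$
\sum_{\alpha\in\Gamma}|f_\alpha|^2\ge\kappa-2\delta,\qquad\sum_{\alpha\in\Gamma}|\beta_\alpha|<1,\qquad|f_\alpha|^2\le(1+\delta)^3\kappa\,|\beta_\alpha|.\tag{4.2}
$$
We fix such a $T$.

*Sampling.* The set $\Gamma$ is symmetric, and parallel elements of $\Gamma$ agree up to sign. By (F2) there are $\theta_1,\dots,\theta_H\in\mathbb T^{m+q}$ such that the arcs $I_{\alpha,\nu}$ with centers $\alpha\cdot\theta_\nu$ and lengths $|\beta_\alpha|/H$ are pairwise disjoint. With $s_{k,\nu}:=k/M-(\nu-\frac12)/H$, define
$$
X_k:=\gamma+\sum_{\nu=1}^Hg(Hs_{k,\nu})\Big(F\Big(k\theta_\nu+\frac M2s_{k,\nu}^2\,v\Big)-\gamma\Big).
$$
At most one summand is nonzero, so $X_k\in[0,1]$. We have $X_k-\gamma=\sum_{\alpha,\nu}f_\alpha\phi_{\alpha,\nu}(k)$ with the sequences
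$$
\phi_{\alpha,\nu}(k):=g(Hs_{k,\nu})\,e\Big(k\,\alpha\cdot\theta_\nu+\frac M2\beta_\alpha s_{k,\nu}^2\Big),
$$
which are supported in $0<k<M$. By Poisson's summation formula,
$$
\Big|\sum_k\phi_{\alpha,\nu}(k)e(kx)\Big|\le M\sum_{l\in\mathbb Z}\Big|\int g(Hs)\,e\Big(\frac M2\beta_\alpha s^2-M(l-x-\alpha\cdot\theta_\nu)s\Big)\mathrm ds\Big| .
$$
We apply (F1) with $M$ in place of $T$ and $\sigma=1/(2H)$. The right-hand side is at most $(1+o(1))\sqrt{M/|\beta_\alpha|}$ for $-x\in I_{\alpha,\nu}$, and it is $O(1/M)$ uniformly for all other $x$. Since the arcs are disjoint, (4.2) gives
$$
\max_x\Big|\sum_k(X_k-\gamma)\,e(kx)\Big|\le(1+o(1))\sqrt{(1+\delta)^3\kappa M}.\tag{4.3}
$$

*Rounding.* By the same bounds and Parseval's identity, distinct sequences $\phi_{\alpha,\nu}$ have inner product $o(1)$. Their squared norms are $(1+o(1))M\|g\|_2^2/H$. Thus $\sum_k(X_k-\gamma)^2\ge(\kappa-3\delta)M$ for large $M$. Together with (4.3) at $x=0$, this shows that
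$$
\sum_{k=0}^{M-1}\min\{X_k,1-X_k\}\le2\sum_{k=0}^{M-1}X_k(1-X_k)\le8\delta M
$$
for large $M$. So (F3) provides $\chi_k\in\{0,1\}$ at an additional error of $C\big(1+\sqrt{\delta M\log(10/\delta)}\big)$. We let first $M\to\infty$ and then $\delta\to0$. $\blacksquare$

Now we apply these sequences to a block of nearly equispaced frequencies.

**Theorem 4.2.** *Consider a sequence of pairs $(N,\varepsilon)$ along which $N\varepsilon\to\infty$ and $N\varepsilon^2$ is bounded. Then*
$$
n(N,\varepsilon)\le N-(1-o(1))\,D+\frac{\log^2N}{2\pi^2}+C\log N\log\log N .
$$

*Proof.* By passing to subsequences, we may assume that $N\varepsilon^2\to c_0$ and that one of the two cases below holds throughout. Fix $0<\gamma<1/(1+c_0)$ and $0<\delta<1$, and put
$$
M:=\Big\lfloor(1-\delta)\,\frac\gamma{1-\gamma}\,N^2\varepsilon^2\Big\rfloor .
$$
Then $M\to\infty$, and $M\le N$ for large $N$.

We claim that there is an exponential sum with positive coefficients, frequencies in $(-\frac N2,\frac N2)$, error $o(\varepsilon)$, and at most
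$$
N+o(D)+\frac{\log^2N}{2\pi^2}+C\log N\log\log N
$$
terms, of which $M$ terms satisfy, for all $z_k\in\mathbb C$,
$$
\max_{|x|\le1}\Big|\sum_{k=0}^{M-1}z_kw_k\,e(-t_kx)\Big|\le\frac{1+o(1)}N\,\max_{x\in\mathbb R}\Big|\sum_{k=0}^{M-1}z_k\,e(kx)\Big|.\tag{4.4}
$$

*Case 1: $N\varepsilon\ge N^{2/5}$.* We take the midpoint rule on $[-\frac N2,\frac N2]$ with $n_0:=N+\lceil N^{7/10}\rceil=N+o(D)$ nodes and coefficients $1/n_0$. Then (4.4) holds for any $M$ consecutive nodes. The sum equals $\sin(N\pi x)/(n_0\sin(N\pi x/n_0))$. Since $0\le\frac1{\sin s}-\frac1s\le\frac1{\pi-s}$ for $0<s<\pi$, its error is at most $N^{-7/10}=o(\varepsilon)$.

*Case 2: $N\varepsilon<N^{2/5}$.* Here $M=O(N^{4/5})$. We take Algorithm 2.2 with $\Lambda=\log N+4\log\log N$. By Theorem 2.3, the error is at most $1/N$ and the number of terms is as claimed.

For $|t|\le N/4$ we have $|\zeta^{-1}(t)|\le\log3<\pi/2$, and hence $|\psi(\zeta^{-1}(t))|\le\Lambda^2$. By Rouché's theorem, for large $N$ and $|s|<N/8$, the equation $t+\psi(\zeta^{-1}(t))=s$ has exactly one solution $t(s)$ in $|t|<N/4$. This solution is analytic in $s$, with $t(0)=0$ and $|t(s)-s|\le\Lambda^2$. By (2.1), $t_k=t(k)$ and $w_k=t'(k)/N$ for $0\le k<M$.

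For $|s|\le2M$, the Schwarz lemma and Cauchy's estimate give $t(s)-s=O(\Lambda^2M/N)$ and $t'(s)=1+O(\Lambda^2/N)$. Therefore $t'(s)\,e(-x(t(s)-s))=1+o(1)$ uniformly for $|s|\le2M$ and $|x|\le1$. Taylor expansion in $s$ yields
$$
Nw_k\,e(-t_kx)=e(-kx)\sum_{l\ge0}\eta_l(x)\Big(\frac kM\Big)^l,\qquad\sum_{l\ge0}|\eta_l(x)|=1+o(1).
$$
By Bernstein's inequality, multiplying $z_k$ by $(k/M)^l$ does not increase the maximum on the right of (4.4). This proves the claim.

In both cases we now replace $w_k$ by $w_k\chi_k/\gamma$ for $0\le k<M$, with $\chi_k$ from Lemma 4.1. By (4.4), the sum changes by at most
$$
\frac{1+o(1)}N\sqrt{\frac{1-\gamma}\gamma\,M}\le(1+o(1))\sqrt{1-\delta}\;\varepsilon .
$$
So its error is at most $\varepsilon$ for large $N$. By Lemma 4.1 at $x=0$, the number of coefficients that become zero is
$$
(1-\gamma)M+O(\sqrt M)=(1-\delta+o(1))\,\gamma\,(1+c_0)\,D .
$$
All other coefficients remain positive. Finally we let $\delta\to0$ and $\gamma\to1/(1+c_0)$. $\blacksquare$

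## 5 Minimal length of exponential sums

The upper and lower bounds now fit together.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. For all $c>0$ and $\delta>0$ there is $N_0$ such that, for all integers $N\ge N_0$ and all $0<\varepsilon\le c/\sqrt N$,*
$$
N-(1+\delta)D+Q-CL\log L\;\le\;r(N,\varepsilon)\;\le\;n(N,\varepsilon)\;\le\;N-(1-\delta)D+Q+CL\log L .
$$

*Proof.* It suffices to prove the bounds with $o(1)$ in place of $\delta$ along every sequence of admissible pairs with $N\to\infty$. For large $N$ we have $L\ge\frac13\log N$. If $N\varepsilon>\log^2N$, then $D\ge N^2\varepsilon^2/(1+c^2)$ implies
$$
N\varepsilon+\log^2N+|Q|=o(D).\tag{5.1}
$$
In this case the lower bound follows from Lemma 3.1. For $N\varepsilon\le\log^2N$ it follows from Theorem 3.3, because
$$
(N\varepsilon+C)^2\le(1+1/L)\,N^2\varepsilon^2+C^2(1+L)=(1+o(1))\,D+O(L).
$$

For $N\varepsilon\le1$ we have $D\le1$, and the upper bound is (2.3). For $N\varepsilon>1$, consider the difference
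$$
\frac{\log^2N}{2\pi^2}-Q=\frac1{\pi^2}\log N\,\log(N\varepsilon).
$$
It is at most $CL\log L$ if $N\varepsilon\le\log^2N$, and otherwise it is $o(D)$ by (5.1). If $N\varepsilon\le\sqrt{\log N}$, then $D\le3L$, and the upper bound follows from $n(N,\varepsilon)\le n(N,1/N)$ and (2.3). If $N\varepsilon>\sqrt{\log N}$, it follows from Theorem 4.2. $\blacksquare$

**Corollary 5.2.** *As $N\to\infty$, the following statements hold, and they remain true with $r$ in place of $n$.*

1. *For fixed $c>0$, $\;n(N,c/\sqrt N)\sim N/(1+c^2)$.*
2. *For fixed $\frac12<\alpha<1$, $\;N-n(N,N^{-\alpha})\sim N^{2-2\alpha}$.*
3. *For fixed $\alpha\ge1$, $\;n(N,N^{-\alpha})-N\sim\pi^{-2}(\alpha-\frac12)\log^2N$.*
4. *The best error with $N$ terms satisfies*
$$
\inf\{\varepsilon>0:\ n(N,\varepsilon)\le N\}\sim\frac{\log N}{\sqrt2\,\pi N}.
$$

*Proof.* The first three statements are special cases of Theorem 5.1. For $\varepsilon=t\,N^{-1}\log N$ with fixed $t>0$, the theorem gives
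$$
n(N,\varepsilon)-N=\Big(\frac1{2\pi^2}-t^2+o(1)\Big)\log^2N .
$$
Since $n(N,\varepsilon)$ is nonincreasing in $\varepsilon$, the last statement follows. The argument for $r$ is the same. $\blacksquare$

## 6 Fast sinc transform

Finally, we insert the new exponential sums into the three-step method of [6] and [9, Algorithm 6.1].

**Algorithm 6.1 (Fast sinc transform).**

*Input*: $N$, coefficients $c_k$, nodes $a_k,b_\ell\in[-\frac12,\frac12]$, and a sum (1.2) with $w_j>0$ and $t_j\in(-\frac N2,\frac N2)$, for instance from Algorithm 2.2.

1. Compute approximate values $\tilde g_j$ of $g_j:=\sum_kc_k\,e(t_ja_k)$ by an NNFFT.
2. Multiply each $\tilde g_j$ by $w_j$.
3. Compute approximate values $\tilde h_\ell$ of $\sum_jw_j\tilde g_j\,e(-t_jb_\ell)$ by an NNFFT.

*Output*: approximations $\tilde h_\ell$ of the values (1.1).

Because the coefficients are positive, the error analysis of [9] carries over.

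**Theorem 6.2.** *Assume that the maximum error of each NNFFT is at most $\varepsilon_0$ times the $\ell_1$-norm of its input. Then*
$$
\max_\ell|h(b_\ell)-\tilde h_\ell|\le\big(\varepsilon+(1+\varepsilon)(2\varepsilon_0+\varepsilon_0^2)\big)\sum_k|c_k| .
$$

*Proof.* Let $S:=\sum_k|c_k|$. By (1.2) at $x=0$ we have $\sum_jw_j\le1+\varepsilon$. The approximation (1.2) contributes an error of at most $\varepsilon S$, and step 1 contributes at most $(1+\varepsilon)\varepsilon_0S$. Since $|\tilde g_j|\le(1+\varepsilon_0)S$, step 3 contributes at most $\varepsilon_0(1+\varepsilon)(1+\varepsilon_0)S$. $\blacksquare$

Conversely, consider any method that forms $r$ intermediate values $\sum_kc_kg_j(a_k)$ and combines them with factors $f_j(b_\ell)$, where the functions $f_j,g_j$ do not depend on the nodes. Suppose that its error is at most $\varepsilon\sum_k|c_k|$ for all data. Taking a single nonzero coefficient gives (1.3), so that $r\ge r(N,\varepsilon)$. Hence, for large $N$ and $\varepsilon\le1/N$, no such method saves more than $O(L\log L)$ intermediate values over Algorithm 2.2 with $\Lambda=L+4\log L$.

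**Example 6.3.** Let $N=10^4$ and $\varepsilon=10^{-8}$. For $\Lambda=29$ we have $\Lambda^3\mathrm e^{-\Lambda}<10^{-8}$. Theorem 2.3 then guarantees (1.2) with at most $10\,112$ terms, whereas the choice recommended in [9] uses about $40\,000$. The saving concerns the work done at the frequencies $t_j$. The length of the FFT inside each NNFFT is unchanged.
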